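# On the Least Local Complexity of a ReLU Classifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local complexity of Patel and Montúfar measures how densely the nonlinear locus of a ReLU network lies near the data, on average over noise in the biases. We ask how small it can be for a network of any width with classification error $\epsilon$. For a smooth curved decision boundary and three or more hidden layers, the answer tends to exactly twice the data-weighted area of the boundary. Nearly optimal networks concentrate their nonlinear locus on the boundary. If their weights are generic, their features also collapse on every non-convex component of a class. With two hidden layers, generic networks reach the same optimum for a convex class and need local complexity $\Theta(\epsilon^{-1/4})$ for every non-convex one. If the boundary has a saddle point, pruning lowers this to $\Theta(\log\log(1/\epsilon))$.

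## 1. Introduction

We consider ReLU networks with $H$ hidden layers,
$$\mathcal N_\theta=A_{H+1}\circ\phi\circ A_H\circ\cdots\circ\phi\circ A_1:\mathbb R^d\to\mathbb R,$$
where $A_l(x)=W_lx-\beta_l$ and $\phi(t)=\max\{0,t\}$. The *nonlinear locus* $\mathcal B_{\mathcal N}$ consists of the points with no neighborhood on which $\mathcal N$ is affine. Patel and Montúfar (2025) introduced the *local complexity* $\mathbf{LC}$, the expected area of this set, weighted by the data density, when the biases receive Gaussian noise. They related it to local rank, total variation and representation cost. In this work we determine how much local complexity the classification task itself requires.

### 1.1 Motivation

Late in training, linear regions are observed to migrate from the data towards the decision boundary, and the local complexity drops (Humayun et al., 2024; Patel and Montúfar, 2025). A network that fits a curved boundary must keep some nonlinearity.

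***Question 1:*** *How far can the local complexity of an accurate classifier drop, and what does the network look like at the bottom?*

Local complexity does not count neurons. A neuron costs little if its zero set is small, and it costs nothing where later layers block its output. The usual arguments for the benefit of depth, which count neurons, therefore do not apply.

***Question 2:*** *With unlimited width, how many layers are needed to reach the bottom?*

### 1.2 Contributions

- In Section 3 we show that the least local complexity tends to $2\,\mathbf{Per}$, twice the weighted perimeter of the class, and that three hidden layers suffice.
- In Section 4 we show that approaching this value forces region migration and a form of neural collapse.
- In Section 5 we find sharp rates for two hidden layers. They are decided by convexity and by saddle points.
- In Section 6 we show that if blocked neurons are also charged, the rate is $\Theta(\epsilon^{-1/(2H)})$ for every $H\ge2$.

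For a solid torus in $\mathbb R^3$ the results are as follows.

| Hidden layers | Weights | Least local complexity at error $\epsilon$ |
|---|---|---|
| 1 | arbitrary | at least $c\,\epsilon^{-1/2}$ |
| 2 | generic | $\Theta(\epsilon^{-1/4})$ |
| 2 | pruned | $\Theta(\log\log(1/\epsilon))$ |
| 2 | exact cancellations allowed | $2\,\mathbf{Per}+o(1)$ |
| 3 or more | generic or arbitrary | $2\,\mathbf{Per}+o(1)$ |

## 2. Related Works

Hanin and Rolnick (2019) estimated the area of the nonlinear locus at random initialization, and Özkan and Hirsch (2026) found its leading term for Gaussian networks. Patel and Montúfar (2025) localized it at a given parameter. We use the co-area formula and the description by good neurons from these works. None of them minimizes the area over networks that solve a task. Piwek et al. (2023) study a different measure, the number of affine pieces of the decision boundary.

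Safran (2026) proves exponential width separations between adjacent depths. With unrestricted width and weights, two hidden layers represent every ReLU network (Brunck et al., 2026). The closest result to our separations is the generic depth hierarchy of Grillo and Montúfar (2026), which holds at any width and concerns exact representation. Ours are quantitative, allow approximation, and constrain only the sign of the output. The exponent $1/(2H)$ also appears in size lower bounds that count affine pieces along a line (Yarotsky, 2017). Here the number of neurons is unbounded, so we must count by area.

Two geometric ideas have precedents. In the model of Blake and Zisserman (1987), a jump can be imitated by two nearby creases, and the same mechanism gives our factor two. Chazelle (1984) used a saddle surface to obstruct convex decompositions with few pieces. We use saddles to bound total area.

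## 3. The Least Local Complexity of a Task

### 3.1 Setting

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be bounded, open and convex. The data have a density $p$ that is supported on $\overline\Omega$ and is continuous and positive there. The positive class is a nonempty set $A=\{u>0\}$ with $\overline A\subset\Omega$, where $u\in C^\infty(\mathbb R^d)$ and $\nabla u\neq0$ on the boundary $\Gamma=\{u=0\}$.

We assume that $\Gamma$ is *curved*, meaning that it meets every hyperplane in a set of zero area. This holds whenever $\Gamma$ is real analytic. Area means $\operatorname{vol}_{d-1}$, and integrals over hypersurfaces use this measure. We put
$$\mathbf{Per}=\int_\Gamma p .$$

Fix $\sigma>0$, and let $\tilde\theta$ be $\theta$ with independent $N(0,\sigma^2)$ noise $\delta_i$ added to each bias. The local complexity density $f$ is the density of the measure $\mathbb E\operatorname{vol}_{d-1}(\mathcal B_{\mathcal N_{\tilde\theta}}\cap\,\cdot\,)$, and
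$$\mathbf{LC}(\theta)=\mathbb E_{x\sim p}f(x)=\mathbb E\int_{\mathcal B_{\mathcal N_{\tilde\theta}}\cap\Omega}p .$$

We measure the error on the same noisy network:
$$e(\mathcal N)=\mathbb P_{x\sim p}\big(u(x)\mathcal N(x)\le0\big),\qquad \operatorname{err}(\theta)=\mathbb E\,e(\mathcal N_{\tilde\theta}).$$
With the noiseless error the problem would be trivial. Multiplying $W_1$ and all biases by $t\downarrow0$ preserves the sign of $\mathcal N_\theta$ and sends $\mathbf{LC}$ to zero.

A parameter is *generic* if its weights are algebraically independent over $\mathbb Q$. Almost every parameter is generic. A parameter is *pruned* if its nonzero weights are algebraically independent. Pruning allows any sparsity pattern but excludes exact cancellation between paths.

**Definition 1 (Least Local Complexity).** Let $\Lambda_H(\epsilon)$ be the infimum of $\mathbf{LC}(\theta)$ over generic $\theta$ with $H$ hidden layers of any widths and $\operatorname{err}(\theta)\le\epsilon$. Define $\Lambda^{\rm pr}_H(\epsilon)$ in the same way with pruned $\theta$.

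All asymptotics are for $\epsilon\to0$. Constants may depend on the task and on $H$, but never on the widths, the weights or $\sigma$.

### 3.2 Twice the Perimeter

We prove the following in Appendix A.3.

**Theorem 2.** *Every sequence of networks with $\operatorname{err}(\theta_k)\to0$, of any depths, widths and weights, satisfies $\liminf\mathbf{LC}(\theta_k)\ge2\,\mathbf{Per}$. For $H\ge3$ and every $\epsilon>0$ we have $\Lambda_H(\epsilon)\le2\,\mathbf{Per}$. Hence*
$$\lim_{\epsilon\to0}\Lambda_H(\epsilon)=2\,\mathbf{Per}\qquad(H\ge3).$$

An affine function changes sign at no cost, but only along a hyperplane. Along a curved boundary, the network needs one crease to leave the positive side and another to join the negative side.

The constant has a meaning in terms of robustness. The probability that a perturbation of length $r$ can change a sample's true label is $2\,\mathbf{Per}\cdot r+o(r)$; see Bungert et al. (2023) for the link between perimeter and adversarial risk. The least local complexity is thus the initial slope of this risk.

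## 4. Connections to Region Migration and Neural Collapse

Call a sequence *optimal* if $\operatorname{err}(\theta_k)\to0$ and $\mathbf{LC}(\theta_k)\to2\,\mathbf{Per}$. Let $f_k$ be its local complexity densities, and let $h_k$ be the output of the last hidden layer of the noisy network. The next result is proved in Appendix A.4.

**Theorem 3.** *Let $(\theta_k)$ be optimal.*

1. *For every continuous $\chi$ on $\overline\Omega$, $\ \mathbb E_{x\sim p}[\chi(x)f_k(x)]\to2\int_\Gamma\chi p$.*
2. *Suppose the $\theta_k$ are generic, and let $G$ be a non-convex component of $\Omega\setminus\Gamma$. Draw $x,x'$ independently from $p$ conditioned on $G$. With probability tending to one over $x$, $x'$ and the noise,*
$$h_k(x)=h_k(x')\quad\text{and}\quad J_xh_k(x)=0 .$$

The first part says that all of the local complexity ends up on the decision boundary, with multiplicity two. The second is an exact form of the collapse of within-class variability (Papyan et al., 2020), one component at a time. If no component is convex, as for the torus, the local rank of the output layer tends to zero.

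## 5. Networks with Two Hidden Layers May Need Unbounded Local Complexity

### 5.1 Generic Weights

**Theorem 4.**

1. *With one hidden layer and arbitrary weights, $\operatorname{err}(\theta)\le\epsilon$ implies $\mathbf{LC}(\theta)\ge c\,\epsilon^{-1/2}$ for small $\epsilon$.*
2. *If $A$ is convex, then $\Lambda_2(\epsilon)\to2\,\mathbf{Per}$.*
3. *If $A$ is not convex, then $\Lambda_2(\epsilon)=\Theta(\epsilon^{-1/4})$.*

The proof is in Appendix A.6. A generic network with two hidden layers blocks its first layer only where the whole second layer is off. It outputs a single value there, so it can hide hyperplanes in only one class. This suffices exactly when the tangent hyperplanes of $\Gamma$ avoid $A$.

### 5.2 Pruned Weights

After pruning, each second-layer neuron can hide its own hyperplanes, and only a local obstruction remains. A *saddle point* of $\Gamma$ is a point with principal curvatures of both signs.

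**Theorem 5.** *Let $d\ge3$. If $\Gamma$ has no saddle point, then $\Lambda_2^{\rm pr}(\epsilon)\to2\,\mathbf{Per}$. Otherwise*
$$\Lambda_2^{\rm pr}(\epsilon)=\Theta\big(\log\log(1/\epsilon)\big).$$

We prove this in Appendix A.7. Near a saddle, the network must spend a fixed amount of area at distances between $cr^2$ and $r$ from $\Gamma$, for every small $r$ with $r^2\gg\epsilon$. The double logarithm counts how many disjoint shells of this kind exist.

Both separations require cancellations to be excluded, as we check in Appendix A.3.

**Proposition 6.** *With two hidden layers and arbitrary weights, the least local complexity at error $\epsilon$ tends to $2\,\mathbf{Per}$.*

## 6. The Role of Neurons That Are Not Good

Let $z_i$ be the value of hidden neuron $i$ before its bias is subtracted, and let $\rho_{b_i}$ be the density of its noisy bias. In their experiments, Patel and Montúfar estimate the upper bound
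$$\mathbf{LC}^+(\theta)=\sum_i\mathbb E_{x,\tilde\theta}\big[\|\nabla z_i(x)\|\,\rho_{b_i}(z_i(x))\big]\ \ge\ \mathbf{LC}(\theta).$$
It also charges neurons that are not *good*, meaning that they have no active path to the output. Such neurons are rare in the wide networks they train. The next theorem, proved in Appendix A.5, shows that they are essential at the optimum.

**Theorem 7.** *For every $H\ge2$, the infimum of $\mathbf{LC}^+(\theta)$ over networks with $H$ hidden layers and $\operatorname{err}(\theta)\le\epsilon$ is $\Theta(\epsilon^{-1/(2H)})$. This holds for generic and for arbitrary weights. The lower bound also holds for $H=1$.*

In particular, $\mathbf{LC}^+/\mathbf{LC}\to\infty$ along every optimal sequence of bounded depth.

## 7. Conclusions and Future Work

**Summary.** The least local complexity of a curved classification task is twice its weighted perimeter. Generic networks need three hidden layers to reach this value unless the class is convex. Reaching it forces region migration, and for generic weights it forces feature collapse on non-convex components.

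**Limitations and future research.** Our results describe minimizers, and we do not claim that training finds them. The constructions use large weights, and the constants in the rates depend on the dimension. Local complexity counts a crease regardless of its strength, which is why pruning changes the answer. We do not give a matching upper bound for one hidden layer, or classify pruned networks in the plane. A natural next step is to determine the weight norm needed to come within a given distance of $2\,\mathbf{Per}$.

## A. Main Theoretical Results

### A.1 Notation and Setup

We write $|\cdot|$ for Lebesgue measure. On bounded sets $|u|$ is comparable to the distance from $\Gamma$, so $\mathbb P(|u|\le t)=O(t)$. We use four classical facts.

- **(F1)** Every polynomial of degree at most $m$ is a finite sum $\sum_a\pi_a(\langle w_a,x\rangle)$. The $w_a$ depend only on $d$ and $m$, and the univariate polynomials $\pi_a$ depend linearly on the given polynomial.
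- **(F2)** If convex bodies converge in Hausdorff distance to a body with interior, the area measures on their boundaries converge weakly (Schneider, 2014, §4.2).
- **(F3)** If $D^2u(\nu,\nu)\le0$ for every tangent vector $\nu$ of $\Gamma$, then every component of $A$ is convex (Krantz, 2001, §3.1).
- **(F4)** For $d\ge3$, a compact connected smooth hypersurface in $\mathbb R^d$ without saddle points bounds a convex body (Sacksteder, 1960).

For a hidden neuron $i$ with noisy bias $b_i$, put
$$v_i=z_i-b_i,\qquad S_i=\{v_i=0\},\qquad Z=\bigcup_{i\ne j}(S_i\cap S_j).$$
The neuron is *active* where $v_i>0$. Fix a set $\mathcal G$ of edges containing all edges of nonzero weight. Neuron $i$ is *good at $x$* if some path in $\mathcal G$ leads from $i$ to the output and all hidden neurons after $i$ on this path are active at $x$. Define
$$\widehat{\mathcal B}=Z\cup\bigcup_i\{x\in S_i: i\text{ is good at }x\}.$$
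For pruned parameters, $\mathcal G$ is always the set of edges of nonzero weight. The next lemma is a version of the description in Hanin and Rolnick (2019).

**Lemma 8.** *Almost surely, each $S_i$ lies in finitely many hyperplanes, $Z$ lies in finitely many affine subspaces of codimension two, and $\mathcal B_{\mathcal N}\cup Z\subseteq\widehat{\mathcal B}$. Equality holds if $\theta$ is pruned.*

*Proof.* Fixing the on/off states of the earlier neurons turns $v_i$ into one of finitely many affine functions. Its constant term contains $-\delta_i$, and no other noise variable from the same or a later layer. So almost surely none of these functions vanishes identically, and functions of different neurons have different zero hyperplanes. This gives the first two claims.

The network is locally affine outside $\bigcup_iS_i$. Near a point of $S_i\setminus Z$, the function $v_i$ is affine and nonconstant, and $\mathcal N$ is an affine function plus $c\,\phi(v_i)$. Here $c$ is the sum of the weight products over the active paths from $i$ to the output. It vanishes if $i$ is not good. If $\theta$ is pruned and $i$ is good, then $c$ is a nonzero integer polynomial in algebraically independent numbers, so $c\neq0$. ∎

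Condition on all noise except $\delta_i$ and apply the co-area formula to $z_i$. Summing over $i$ gives
$$F(\theta):=\mathbb E\int_{\widehat{\mathcal B}\cap\Omega}p=\sum_i\mathbb E_{x,\delta}\big[\|\nabla z_i(x)\|\,\rho_{b_i}(z_i(x))\,\mathbf 1_{i\text{ good at }x}\big],\tag{1}$$
where the indicator is evaluated with the output of neuron $i$ set to zero. Declaring every neuron good gives $\mathbf{LC}^+=\mathbb E\sum_i\int_{S_i\cap\Omega}p$. The same computation with other weights in place of $p$ shows that the density $f$ exists. By Lemma 8, $\mathbf{LC}\le F$, with equality for pruned $\theta$.

**Lemma 9.** *Suppose that $\int_{\widehat{\mathcal B}\cap\Omega}p\le a$ for almost every sufficiently small perturbation of the biases of $\theta$. Then for every $\eta>0$ there is a pruned $\theta'$, with nonzero weights exactly on $\mathcal G$, such that*
$$\mathbf{LC}(\theta')\le a+\eta,\qquad\operatorname{err}(\theta')\le e(\mathcal N_\theta)+\eta .$$
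*The same holds for $\mathbf{LC}^+$ if every neuron is declared good.*

*Proof.* Multiply $W_1$ and all biases by $t$. The noisy pre-activations and output become $t$ times those of $\theta$ with noise $\delta/t$. The area of $\widehat{\mathcal B}\cap\Omega$ is almost surely bounded in terms of the architecture and $\Omega$. Hence $F\le a+\eta/2$ for large $t$. By Fatou's lemma we also have $\operatorname{err}\le e(\mathcal N_\theta)+\eta/2$ for large $t$.

Fix such a $t$. For each $x$ and almost every $\delta$, no pre-activation that determines an on/off state in (1) vanishes, and neither does the output. By dominated convergence, $F$ and $\operatorname{err}$ are continuous in the weights on $\mathcal G$. Algebraically independent weights are dense, which finishes the proof. ∎

### A.2 Dominant Cells

The *cells* of a closed set $Y$ are the components of $\Omega\setminus Y$. If $Y\supseteq\mathcal B_{\mathcal N}$, then $\mathcal N$ is affine on each cell.

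Near any of its points, $\Gamma$ is a graph $y=\psi(\xi)$ over the tangent hyperplane, with $\|\nabla\psi\|\le1$ and with $A$ above it. Write $[\xi,s]$ for the point $(\xi,\psi(\xi)+s)$. For a cube $D\subset\mathbb R^{d-1}$ of small side $r$, and for $0<t\le r/2$, put
$$V^\pm=\{[\xi,s]:\xi\in D,\ t<\pm s<r\}.$$

**Lemma 10.** *Let $Y$ be closed. The following hold with $C$ depending only on $d$.*

1. *If $Y$ has area at most $\eta r^{d-1}$ in a box with sides in $[r/2,r]$, then one component of the box minus $Y$ fills a fraction at least $1-C\eta$ of the box.*
2. *If $Y$ has area at most $\eta r^{d-1}$ in $V^+\cup V^-$, then there are cells $P^\pm$ and a set $E\subseteq D$ with $|D\setminus E|\le C\eta r^{d-1}$ such that, for each $\xi\in E$, the vertical segment of $V^\pm$ over $\xi$ lies in $P^\pm$.*

*Proof.* In each coordinate direction, at most a fraction $C\eta$ of the lines through the box meet $Y$ there. Join two independent uniform points by changing one coordinate at a time. Each of the $d$ segments lies on a uniformly distributed line, so the path avoids $Y$ with probability at least $1-C\eta$. This proves (1).

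For (2), apply (1) in the coordinates $(\xi,s)$. The coordinate change is 2-Lipschitz and preserves volume. Then discard the vertical segments that meet $Y$. Each remaining segment lies in a single cell. ∎

### A.3 Proofs of Theorem 2 and Proposition 6

**Lemma 11.** *Let $\mathcal N_k$ be continuous piecewise linear functions with $e(\mathcal N_k)\to0$, and let $w\ge0$ be continuous on $\overline\Omega$. Then*
$$\liminf_k\int_{\mathcal B_{\mathcal N_k}\cap\Omega}w\ \ge\ 2\int_\Gamma w .$$

*Proof.* Pass to a subsequence that attains the lower limit, which we may assume finite. Let $\mu_k$ be the area measure on $\mathcal B_{\mathcal N_k}$. Along a further subsequence, $\mu_k$ converges vaguely on $O=\Omega\cap\{w>0\}$ to a Radon measure $\mu$. Let $m$ be the density of the absolutely continuous part of $\mu$ with respect to area on $\Gamma\cap O$. It suffices to show that $m\ge2$ almost everywhere.

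Center the cube $D$ at $x_0\in\Gamma\cap O$, and let $V_r=\{[\xi,s]:\xi\in\overline D,\ |s|\le r\}$. By the Besicovitch differentiation theorem, almost every $x_0$ satisfies
$$\mu(V_r)=(m(x_0)+o(1))\,r^{d-1},\qquad \mu(V_r\setminus\Gamma)=o(r^{d-1}).$$
Fix such a point, a small $\eta$, and any sufficiently small $r$, so that $\mu(V_r\setminus\Gamma)<\eta r^{d-1}$.

*Step 1: two limiting affine functions.* For fixed $t$, the closures of $V^\pm$ are compact and avoid $\Gamma$. So Lemma 10(2) applies to $\mathcal B_{\mathcal N_k}$ for large $k$. It therefore also applies with $t=t_k$ for some sequence $t_k\to0$. We obtain sets $E_k$ and cells $P_k^\pm$ on which $\mathcal N_k$ equals affine functions $\ell_k^\pm$.

These functions are nonzero for large $k$, because the error tends to zero. Along a subsequence, positive multiples of them converge to nonzero affine functions $\ell^\pm$.

*Step 2: their signs on $\Gamma$.* Let
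$$D'=\{\xi\in D:\ell^+([\xi,0])>0>\ell^-([\xi,0])\}.$$
Since $\Gamma$ is curved, $\ell^\pm([\xi,0])\ne0$ for almost every $\xi$. Hence, for almost every $\xi\in D\setminus D'$, the set
$$\{0<s<r:\ell^+([\xi,s])<0\}\cup\{-r<s<0:\ell^-([\xi,s])>0\}$$
has length $a(\xi)>0$. Over $E_k$, the corresponding points are misclassified by $\mathcal N_k$, apart from a set of volume $o(1)$. Thus $\int_{E_k\setminus D'}a\to0$, and so $|E_k\setminus D'|\to0$.

*Step 3: two crossings.* For each $\xi\in D'$ and all large $k$, we have $\ell_k^+>0>\ell_k^-$ on the short segment $\{[\xi,s]:|s|\le t_k\}$. So this holds on a subset of $E_k$ of measure at least $(1-C\eta)r^{d-1}-o(1)$.

Over that subset, each short segment contains at least two points of $\mathcal B_{\mathcal N_k}$. Otherwise $\mathcal N_k$ would equal $\ell_k^+$ above some point of the segment and $\ell_k^-$ below it, which contradicts continuity. Projection does not increase area counted with multiplicity, so
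$$\mu(V_r)\ge\limsup_k\mu_k(V_r)\ge2(1-C\eta)r^{d-1}.$$
Letting $r\to0$ and then $\eta\to0$ gives $m(x_0)\ge2$. ∎

**Lower bound.** By Lemma 11, for each $\eta>0$ there is an $\epsilon_0>0$ such that $e(\mathcal N)\le\epsilon_0$ implies $\int_{\mathcal B_{\mathcal N}\cap\Omega}w\ge2\int_\Gamma w-\eta$. If $\operatorname{err}(\theta_k)\to0$, Markov's inequality shows that $e(\mathcal N_{\tilde\theta_k})\le\epsilon_0$ with probability tending to one. Hence
$$\liminf_k\ \mathbb E\int_{\mathcal B_{\mathcal N_{\tilde\theta_k}}\cap\Omega}w\ \ge\ 2\int_\Gamma w.\tag{2}$$
Take $w=p$.

**Upper bound.** Fix a small $\zeta>0$. Approximate $u$ in $C^1(\overline\Omega)$ by a polynomial, apply (F1), and interpolate each $\pi_a$ piecewise linearly. This gives a network $g$ with one hidden layer and $\|g-u\|_{W^{1,\infty}(\Omega)}<\zeta$. The inequality survives small bias perturbations, which move the knots slightly and keep the slopes.

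For $|t|\le\zeta$, the level set $\{g=t\}\cap\Omega$ lies within $O(\zeta)$ of $\Gamma$. In that neighborhood, $g$ has derivative at least $c$ along the inward normals of $\Gamma$, and tangential derivatives $O(\zeta)$. The level set is therefore a normal graph over $\Gamma$ with height and slope $O(\zeta)$. Its weighted area is $\mathbf{Per}+o(1)$ as $\zeta\to0$, and the same holds for the perturbed $g$.

Choose $t\in(0,\zeta/2)$ so that $\{g=t\}$ meets each first-layer hyperplane in zero area. This excludes only countably many values. For $0<\tau<\zeta/4$ set
$$\mathcal N=\tfrac\tau2-\phi\big(\tau-\phi(g-t)\big).$$
This network has three hidden layers and the sign of $g-t-\tau/2$, so its error is $O(\zeta)$.

Let $\mathcal G$ contain all edges, and perturb the biases slightly. The zero sets of the last two neurons are level sets as above. A first-layer neuron is good only where both of those neurons are active, hence only where the unperturbed $g$ satisfies $|g-t|\le2\tau$. The area of the first-layer hyperplanes in this part of $\Omega$ tends to zero with $\tau$.

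Taking $\zeta$ and then $\tau$ small, Lemma 9 gives $\Lambda_3(\epsilon)\le2\,\mathbf{Per}$. For $H>3$, append layers $y\mapsto\phi(y+1)-1$, which are always active. This proves Theorem 2. ∎

**Proposition 6.** The same function equals $\phi(g-t)-\phi(g-t-\tau)-\tau/2$, which has two hidden layers. After a small bias perturbation it is still locally constant outside the thin layer between two level sets. The area estimate above therefore applies to $\mathcal B_{\mathcal N}$. The scaling step in the proof of Lemma 9 gives the upper bound, and (2) gives the lower bound. ∎

### A.4 Proof of Theorem 3

For part 1 we may assume $0\le\chi\le1$. Apply (2) to $\chi p$ and to $(1-\chi)p$. The two expectations sum to $\mathbf{LC}(\theta_k)$, which tends to $2\,\mathbf{Per}$. So each converges to its lower bound.

For part 2, we first show that for generic weights, **every cell $P$ of $\widehat{\mathcal B}$ is convex or has constant last-layer features.**

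Suppose that $P$ contains a point outside $\bigcup_iS_i$ at which every hidden layer has an active neuron. Let $Q\subseteq P$ be the open convex activation region of that point in $\Omega$. If $Q\ne P$, some $x\in P$ lies on $\partial Q$. Since $x\notin Z$, exactly one neuron vanishes at $x$, and the others have the same signs as on $Q$. That neuron is good, so $x\in\widehat{\mathcal B}$, a contradiction. Hence $P=Q$.

If there is no such point, then near almost every point of $P$ some layer is entirely off. The features are Lipschitz with zero Jacobian almost everywhere on the connected set $P$, so they are constant there.

By part 1, the expected area of $\widehat{\mathcal B}_k$ in each compact subset of $G$ tends to zero. So every subsequence has a further subsequence along which, almost surely, all these areas and the errors tend to zero. Fix such an outcome.

By Lemma 10(1), each closed cube in $G$ is filled up to volume $o(1)$ by one cell. Cubes with overlapping interiors eventually select the same cell. Since $G$ is connected, there are cells $P_k$ with $|G\setminus P_k|\to0$.

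Choose $a,b\in G$ whose segment meets $\Gamma$. If $P_k$ is convex and $k$ is large, then $P_k$ contains fixed balls around $a$ and $b$, because a convex set that omits a point omits an open half-space adjacent to it. It then contains a fixed ball around a point of $\Gamma$. By Lemma 11, with $w$ supported in that ball, this happens for only finitely many $k$. So $h_k$ is eventually constant on $P_k$, and dominated convergence finishes the proof. ∎

### A.5 Proof of Theorem 7

#### A.5.1 Upper bound

Fix a large integer $n$ and a closed cube $q_0\supseteq\Omega$, of level $0$. Split every cube of level $k\le H-2$ that meets $\Gamma$ into $n^d$ cubes of level $k+1$. At level $k$ there are $O(n^{k(d-1)})$ cubes meeting $\Gamma$, and $O(n^{1+k(d-1)})$ cubes in all.

For each cube $q$ of level $k$ we construct a function $P_q\ge0$ whose zero set in $q_0$ is $q$. It will be affine in the outputs of layer $k$. Put $P_{q_0}=0$. For a child $q'=\{\ell_1,\dots,\ell_{2d}\le0\}$ of $q$, put
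$$P_{q'}=P_q+\sum_{j=1}^{2d}\phi(\ell_j-M_kP_q).$$
The children share their grid hyperplanes, so splitting $q$ takes $O(n)$ neurons. The values $x$ and $P_q$ are carried to later layers by neurons $\phi(\,\cdot+\text{const})$ that are active on all of $\overline\Omega$.

To each unsplit cube $q$ we assign a function $u_q=\sum_ja_{qj}\phi(\ell_{qj})$ with affine $\ell_{qj}$.

- If $q$ misses $\Gamma$, let $u_q=\pm\phi(1)$, with the sign of $u$ on $q$.
- Otherwise $q$ has side $h=O(n^{1-H})$. Apply (F1) to the cubic Taylor polynomial of $u$ at its center, and interpolate each $\pi_a$ with $n$ pieces. This uses $O(n)$ terms. Since $H\ge2$, on $q$ we have
$$|u_q-u|=O\big(h^4+(h/n)^2\big)=O(n^{-2H}).$$

The last hidden layer computes
$$\mathcal N=\sum_{q\text{ unsplit}}\ \sum_ja_{qj}\,\phi(\ell_{qj}-MP_q).$$
As $M\to\infty$, $\mathcal N\to u_q$ in the interior of each unsplit $q$. So $e(\mathcal N)=O(n^{-2H})$ for large $M$.

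Choose $M_0,\dots,M_{H-2},M$ in turn, so large that each neuron gated by $P_q$ has pre-activation at most $-1$ on the part of $\overline\Omega$ outside the doubled cube $2q$. After a small bias perturbation, its zero set in $\Omega$ still lies in $2q$. The neuron depends on $O(1)$ earlier neurons, so its zero set lies in $O(1)$ hyperplanes. Its area is thus $O(n^{-k(d-1)})$ if $q$ has level $k$.

Cubes of level $k$ gate $O(n^{1+k(d-1)})$ neurons, so the total area is $O(n)$. Lemma 9 gives a generic network with $\mathbf{LC}^+=O(n)$ and error $O(n^{-2H})$. Take $n$ of order $\epsilon^{-1/(2H)}$.

#### A.5.2 Planar sections

A *curved section* is a 2-plane $\Pi$ with a point $x_0\in\Gamma\cap\Pi$ at which $\Pi$ is transversal to $\Gamma$ and the curve $\Gamma\cap\Pi$ has nonzero curvature. One exists at the point of $\Gamma$ farthest from the origin.

Let $\Pi_\omega=\Pi+\omega$, with $\omega$ uniform in a small ball orthogonal to $\Pi$. If $d=2$, take $\omega=0$. Near $x_0$, the curve $\Gamma\cap\Pi_\omega$ is a graph $y=\psi(\xi)$ with $|\psi'|\le1$ and $\kappa\le|\psi''|\le K$. The constants $\kappa>0$ and $K\ge1$ do not depend on $\omega$.

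For almost every $(\delta,\omega)$, each $S_i\cap\Pi_\omega$ lies in finitely many lines and $Z\cap\Pi_\omega$ is finite. Fix such a pair, and let $m$ be the two-dimensional measure of the misclassified part of $\Omega\cap\Pi_\omega$.

Fix a small interval $I$ around the coordinate of $x_0$, and a small $r_0$. For $s\in I$ and $r\le r_0$ define the parallelogram
$$R(s,r)=\big\{(\xi,y):|\xi-s|<r,\ \ |y-\psi(s)-\psi'(s)(\xi-s)|<Kr^2\big\}.$$
Its points lie within vertical distance $2Kr^2$ of the curve. It has three further properties.

**(R1)** *A given line meets $R(s,r)$ for a set of $s$ of measure at most $Cr$.* This is clear for vertical lines. For a line $y=\ell(\xi)$, the bound $|\psi''|\ge\kappa$ shows that $\{|\psi-\ell|\le2Kr^2\}$ consists of at most two intervals of length $O(r)$.

**(R2)** *The $r^2$-neighborhood of $R(s,r)$ lies in $R(s,2r)$. If $|s-s'|\le r/8$ and $r'\le r/8$, then $R(s',r')\subseteq R(s,r/2)$.* These follow from $|\psi'|\le1\le K$ and Taylor's theorem.

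**(R3)** *An affine function misclassifies measure at least $cr^3$ in $R(s,r)$.* Map $R(s,r)$ affinely onto $(-1,1)\times(-K,K)$. The rescaled curves lie in a compact family of strictly convex or strictly concave graphs. Intersections of half-planes with this box form a compact family in $L^1$. None of them equals one side of such a graph, so the error has a positive minimum.

Let $E_k(r)$ be the set of $s\in I$ for which $R(s,r)$ meets no $S_i$ from the first $k$ layers. If $|E_H(r)|\ge|I|/2$, then the network is affine on at least $c/r$ disjoint parallelograms. By (R3),
$$|E_H(r)|\ge|I|/2\quad\Longrightarrow\quad m\ge cr^2.\tag{3}$$

**Lemma 12.** *Suppose the zero sets of layer $k+1$ have total length at most $\lambda$ in $\Omega\cap\Pi_\omega$. Then for $r'\le r/8$,*
$$|E_k(r)\setminus E_{k+1}(r')|\le C\lambda\,r'/r .$$

*Proof.* Take a maximal $r/8$-separated set $\{s_a\}\subseteq E_k(r)$. Each $v_j$ of layer $k+1$ is affine and not identically zero on $R(s_a,r)$. Call $(a,j)$ a *crossing* if $v_j$ vanishes at some point $x\in R(s_a,r/2)$.

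For a crossing, consider the segment of length $r$ centered at $x$ and parallel to the tangent at $s_a$. It lies in $R(s_a,r)$. Either $v_j$ vanishes on it, or $v_j$ has opposite signs on its two halves. In both cases, every circle about $x$ of radius less than $r/2$ meets $S_j$. So $S_j$ has length at least $r/2$ in the part of $\Omega$ with $|\xi-s_a|<r$.

These strips have bounded overlap, so there are at most $C\lambda/r$ crossings. Each determines one line, the zero line of $v_j$ on $R(s_a,r)$. If $s\in E_k(r)\setminus E_{k+1}(r')$, then $R(s,r')$ meets one of these lines, by (R2). Now apply (R1). ∎

#### A.5.3 Lower bound

Let $\lambda$ be one plus the total length of all $S_i\cap\Omega\cap\Pi_\omega$. Put $r_k=r_0(c/\lambda)^k$, with $c$ small in terms of $H$. We have $E_0(r_0)=I$, and by Lemma 12 each layer removes measure at most $|I|/(2H)$. So (3) gives $m\ge c\lambda^{-2H}$.

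Average over $\delta$ and $\omega$. Since $p$ is bounded below, slicing gives $\mathbb E\,m\le C\operatorname{err}$ and $\mathbb E\,\lambda\le1+C\,\mathbf{LC}^+$. Jensen's inequality yields
$$\operatorname{err}\ge c\,(1+C\,\mathbf{LC}^+)^{-2H}.\qquad∎$$

### A.6 Proof of Theorem 4

**Part 1.** Delete the neurons with zero outgoing weight. For the others, the coefficient $c$ in the proof of Lemma 8 is nonzero. So $\mathbf{LC}=\mathbf{LC}^+$, and Theorem 7 applies.

**Part 2.** We prove a statement that we will use again. In it, $p$ is extended to a bounded, continuous, nonnegative function for integrals that leave $\Omega$.

**Lemma 13.** *Let $Q_a$ be finitely many convex polytopes with interior, and let $s_a=\pm1$. Suppose that $\sum_as_a\mathbf 1_{Q_a}=\mathbf 1_A$ outside a set of probability less than $\epsilon$. Then*
$$\Lambda_2^{\rm pr}(\epsilon)\le2\sum_a\int_{\partial Q_a}p .$$
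*For a single polytope, the same bound holds for $\Lambda_2(\epsilon)$.*

*Proof.* Write $Q_a=\bigcap_i\{\ell_{ai}\le0\}$, with one inequality per facet, and set
$$\mathcal N=\sum_as_a\,\phi\Big(1-M\sum_i\phi(\ell_{ai})\Big)-\tfrac12 .$$
As $M\to\infty$, this tends pointwise to $\sum_as_a\mathbf 1_{Q_a}-\frac12$. Let $\mathcal G$ contain all input and output edges, and join each first-layer neuron only to its own second-layer neuron. For one polytope, $\mathcal G$ is the full set of edges.

The set $U_a$ where the $a$-th second-layer neuron is active is convex. It tends to $Q_a$ as the bias perturbation tends to zero and then $M\to\infty$. Outside $Z$, the set $\widehat{\mathcal B}$ consists of the boundaries $\partial U_a$ and the parts inside $U_a$ of the perturbed facet hyperplanes of $Q_a$. The former have weighted area tending to $\int_{\partial Q_a}p$, by (F2). The latter shrink to the facets, so they contribute at most $\int_{\partial Q_a}p+o(1)$. Apply Lemma 9. ∎

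For convex $A$, approximate $A$ by a polytope and use (F2). This gives $\Lambda_2(\epsilon)\le2\,\mathbf{Per}$, and Theorem 2 gives the limit.

**Part 3.** The upper bound is Theorem 7 with $H=2$. The lower bound must deal with first-layer neurons that are hidden along thin misclassified channels.

*Step 1: there is a curved section whose tangent line meets $A$.* If $D^2u(\nu,\nu)>0$ for some tangent vector $\nu$ of $\Gamma$, take the plane spanned by $\nu$ and the normal.

Otherwise, by (F3), $A$ has two convex components $A_1,A_2$, and their closures are disjoint. Take a plane $\Pi$ meeting both, and a point $q\in A_2\cap\Pi$. The plane is transversal to $\partial A_1$ and cuts it in a closed convex curve with outer normal $n(x)$.

The function $\langle n(x),q-x\rangle$ takes both signs on this curve and is constant on straight arcs. A boundary point of its positive set is therefore both a zero and a limit of points of nonzero curvature. At such points close enough to this zero, the tangent line passes near $q$ and meets $A_2$.

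Every other line of $\Pi$ through the chosen point $x_0$ crosses $\Gamma$ transversally, so it meets $A$ too. All these lines also meet $\Omega\setminus\overline A$. By compactness, there are $\varrho>0$ and a neighborhood $W$ of $x_0$ such that every line parallel to $\Pi$ that meets $W$ passes through the centers of two balls of radius $2\varrho$, one inside each class. Use Section A.5.2 with all parallelograms inside $W$.

Let $\lambda$ be one plus the length of $\widehat{\mathcal B}\cap\Omega\cap\Pi_\omega$. We claim that $m\ge c\lambda^{-4}$. We may assume $m\le c_0\lambda^{-4}$, where $c_0$ is a small constant chosen below. Put $w=2c_0\lambda^{-4}/\varrho$.

*Step 2: every first-layer line meeting $W$ has a definite length of $\widehat{\mathcal B}$ within distance $w$.* Let $U$ be the set where some second-layer neuron is active. The network is constant outside $U$. Hence, for one of the two classes $X$, all of $X\setminus U$ is misclassified.

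On the line, take the interval of length $\varrho$ centered in the ball inside $X$. At each of its points, erect a perpendicular segment of length $w$ in $\Pi_\omega$. The segments that miss $U$ have base points of measure at most $m/w\le\varrho/2$.

Every other segment meets $\widehat{\mathcal B}$. Indeed, if its base lies in $U$, then the first-layer neuron is good there, because all weights are nonzero. If not, the segment meets $\partial U$, which lies in the zero sets of the second layer.

*Step 3: these lines form $O(\lambda)$ narrow clusters.* Write lines of $\Pi_\omega$ as $\{\langle n,x\rangle=b\}$, with $\|n\|=1$ and origin $x_0+\omega$. Use the distance $\min_\pm(\|n\pm n'\|+|b\pm b'|)$. Put
$$r_1=c_1/\lambda,\qquad\gamma=r_1^2/(1+\operatorname{diam}\Omega),\qquad J=\lceil8\lambda/\varrho\rceil .$$
We choose $c_1$ small, and then $c_0$ small in terms of $c_1$. In particular $w\le\gamma/4$.

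Consider two lines at distance at least $\gamma$ whose $w$-neighborhoods meet in $\Omega$, and orient them so that $\langle n,n'\rangle\ge0$. Then $|b-b'|\le2w+\|n-n'\|\operatorname{diam}\Omega$. So their angle is at least $c\gamma$, and the neighborhoods intersect in a set of diameter at most $Cw/\gamma$.

Suppose that $J$ of the lines from Step 2 were pairwise $\gamma$-separated. For each, discard the perpendicular segments that meet the $w$-neighborhood of another. The remaining families are disjoint, so projecting each onto its line gives
$$\lambda\ge J\big(\varrho/2-CJw/\gamma\big).$$
Since $Jw/\gamma\le Cc_0/c_1^2$, the right side is at least $2\lambda$ for small $c_0$. This is a contradiction.

A maximal $\gamma$-separated family thus has fewer than $J$ members. Within $\Omega$, each first-layer line meeting $W$ lies in the $r_1^2$-neighborhood of a member. By (R1) and (R2), for small $c_1$,
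$$|I\setminus E_1(r_1)|\le CJr_1\le|I|/4 .$$

*Step 4: the second layer.* Its neurons are always good, and their zero sets have finite pairwise intersections in $\Pi_\omega$. Their total length is therefore at most $\lambda$. Lemma 12 with $r_2=cr_1/\lambda$ gives $|E_2(r_2)|\ge|I|/2$, and (3) gives $m\ge c\lambda^{-4}$, as claimed.

By Lemma 8 and slicing, $\mathbb E\,\lambda\le1+C\,\mathbf{LC}$. Jensen's inequality gives $\operatorname{err}\ge c(1+C\,\mathbf{LC})^{-4}$. ∎

### A.7 Proof of Theorem 5

**No saddle point.** By (F4), each of the finitely many components of $\Gamma$ bounds a convex body $K_a$. Choose signs $s_a$ so that $\sum_as_a\mathbf 1_{K_a}$ has the same jump as $\mathbf 1_A$ across each component. The two functions then agree almost everywhere. Approximate each $K_a$ by a polytope, and apply Lemma 13, (F2) and Theorem 2.

**Upper bound.** Tile a cube of integer side containing $\Omega$ by nested grids of sides $h_k=2^{-2^k}$, so that $h_{k+1}=h_k^2$. In each cube of level $k$, replace $u$ by its affine Taylor polynomial at the center. Let $A_k$ be the set where the resulting function is positive. It agrees with $A$ wherever $|u|>Ch_k^2$.

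The difference $\mathbf 1_{A_{k+1}}-\mathbf 1_{A_k}$ is therefore supported within distance $O(h_{k+1})$ of $\Gamma$, hence on $O(h_{k+1}^{1-d})$ cubes of level $k+1$. On each such cube it is a difference of indicators of two convex sets, each the intersection of the cube with a half-space. Each has boundary area at most $2d\,h_{k+1}^{d-1}$. So every level contributes total area $O(1)$.

Telescoping writes $\mathbf 1_{A_k}$, almost everywhere, as a signed sum of indicators of polytopes with total boundary area $O(k+1)$. The error is $O(h_k^2)$, which is below $\epsilon$ for $k=\log_2\log(1/\epsilon)+O(1)$. Apply Lemma 13.

**Lower bound.** Let $\theta$ be pruned, and fix noise for which Lemma 8 holds.

*Step 1: a decomposition into convex sets.* Take a second-layer neuron $j$ with nonzero output weight. Consider the arrangement of the first-layer hyperplanes that feed $j$ with nonzero weight. Intersect each open region of this arrangement with $\{v_j>0\}$. Let $\mathcal Q$ be the family of all convex sets obtained in this way, over all such $j$.

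At a boundary point of one of these sets, either $v_j=0$, or $v_j>0$ and a neuron feeding $j$ vanishes. In both cases the vanishing neuron is good. Hence $\partial Q\subseteq\widehat{\mathcal B}$ for every $Q\in\mathcal Q$, and each cell of $\widehat{\mathcal B}$ is contained in $Q$ or disjoint from it. Outside $\widehat{\mathcal B}$ we have, with affine functions $\ell_Q$,
$$\mathcal N=\text{const}+\sum_{Q\in\mathcal Q}\mathbf 1_Q\,\ell_Q.\tag{4}$$

*Step 2: one scale.* Use the coordinates of Section A.2 at a saddle point. On a fixed cube $D_0$ there are unit vectors $\nu_+,\nu_-$ and constants $\kappa,K>0$ with
$$\kappa\le\partial^2_{\nu_+}\psi\le K,\qquad-K\le\partial^2_{\nu_-}\psi\le-\kappa .$$
Fix a small $\eta$ depending only on $d$, and a small $r_0$. Let $D\subseteq D_0$ be a cube of side $r\le r_0$, and put $t=\kappa r^2/128$. We claim that at least one of the following holds.

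- (a) The area of $\widehat{\mathcal B}$ in $V^+\cup V^-$ exceeds $\eta r^{d-1}$.
- (b) The misclassified volume in $V^+\cup V^-$ exceeds $\eta\,t\,r^{d-1}$.

Suppose that neither holds, and take $E$ and $P^\pm$ from Lemma 10. Remove from $E$ every $\xi$ for which one of the two segments $t<\pm s<2t$ is entirely misclassified. This removes measure at most $\eta r^{d-1}$. Put
$$T^\pm=\{[\xi,s]:\xi\in E,\ 2t\le\pm s<r\}\subseteq P^\pm .$$

Some convex set contains one of $T^\pm$ and misses the other. This is clear if some $Q\in\mathcal Q$ contains exactly one of $P^\pm$. Otherwise (4) shows that $\mathcal N$ is the same affine function $\ell$ on both cells. Over each $\xi\in E$, this function is positive at some height in $(t,2t)$ and negative at some height in $(-2t,-t)$. So the half-space $\{\ell>0\}$ works.

Say that the convex set contains $T^+$. Since $|D\setminus E|\le C\eta|D|$, a union bound over the concentric cube of side $r/2$ gives a point $\xi\in E$ with $\xi\pm\frac r4\nu_-\in E$. The midpoint of the two points $[\xi\pm\frac r4\nu_-,\,2t]\in T^+$ is $[\xi,s]$, where
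$$-r<2t-\frac{Kr^2}{32}\le s\le2t-\frac{\kappa r^2}{32}=-2t .$$
So the midpoint lies in $T^-$, a contradiction. If the convex set contains $T^-$, use $\nu_+$ in the same way. This proves the claim.

*Step 3: all scales.* The cube $D_0$ contains at least $cr^{1-d}$ disjoint cubes of side $r$. If $e(\mathcal N)\le c't$ for a small constant $c'$, then at most half of them satisfy (b). The others satisfy (a). So $\widehat{\mathcal B}$ has area at least $c''>0$ in the shell
$$\{[\xi,s]:\xi\in D_0,\ \kappa r^2/128<|s|<r\}.$$

Set $r_{k+1}=\kappa r_k^2/128$, so that $r_k=\frac{128}{\kappa}\big(\frac{\kappa r_0}{128}\big)^{2^k}$. The corresponding shells are disjoint, and $c'r_{k+1}\ge2\epsilon$ for at least $\log_2\log(1/\epsilon)-C$ values of $k$.

If $\operatorname{err}(\theta)\le\epsilon$, then $e(\mathcal N_{\tilde\theta})\le2\epsilon$ with probability at least $1/2$. Summing over the shells, and using Lemma 8 and the lower bound on $p$, gives
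$$\mathbf{LC}(\theta)\ge c\log\log(1/\epsilon)$$
for small $\epsilon$. ∎
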